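# Risk Bounds for Wavelet Spectral Density Estimators via Nonnegative Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann (1996) studied wavelet shrinkage of the tapered periodogram of a centred, weakly stationary, possibly non-Gaussian series. He assumed summable cumulants with factorial-type bounds, a spectral density and a taper of bounded variation, and smooth compactly supported wavelets. He showed that monotone rules have asymptotically the same risk as in a Gaussian model, with an upper bound replacing the equivalence for coefficients of small variance. He also showed that tuned thresholds give the $L_2$-rate $T^{-2m/(2m+1)}$ on Besov balls $B^m_{p,q}$, while logarithmic thresholds give $(\log T/T)^{2m/(2m+1)}$.

We give a short proof of these results under the same assumptions. It covers all $m>0$ and $p\ge1$, and covers $p<1$ under a restriction that the original proof also needs. In place of the large deviation theory of Rudzkis, Saulis and Statulevičius we use one elementary inequality: small cumulants change the Gaussian expectation of a nonnegative polynomial only by a small relative amount. For $m\ge1/2$ the rates then follow from Markov's inequality, without any approximation of distribution functions.

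*Mathematics Subject Classification.* Primary 62M15; Secondary 62G07, 60F10.
*Key words and phrases.* Spectral density, wavelet thresholding, cumulants, Hermite polynomials, risk equivalence.
*Short title.* Wavelet spectral estimators and polynomials.

## 1. Introduction

We are concerned with estimating the spectral density of a time series that need not be Gaussian. When sharp peaks lie next to flat stretches, it is natural to expand the periodogram in wavelets and to threshold the coefficients, as Donoho and Johnstone (1994, 1998) did for Gaussian noise. Neumann (1996) justified this under the assumptions (A1)–(A4) below, chiefly a summability condition on all cumulants and bounded variation of the spectral density. His main results are a comparison with the Gaussian risk and the resulting rates over Besov balls. They are Theorems 5.1 and 5.2, both there and here.

His proof begins by splitting each cumulant of an empirical coefficient into a Gaussian part, bounded through Bentkus and Rudzkis (1976), and a remainder, bounded by the method of Rudzkis (1978). Bias and variance are calculated separately. The lemma of Rudzkis, Saulis and Statulevičius (1978) then turns the cumulant bounds into relative approximations of tail probabilities. These transfer the problem to a Gaussian model, where a risk inequality of Donoho and Johnstone applies.

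The deep step is the large deviation lemma. Its self-contained proof in Döring, Jansen and Schubert (2022, Sections 7 and 8) requires a truncated exponential change of measure and Fourier estimates for the tilted law. Neumann and von Sachs (1995) also proceed through cumulants and asymptotic normality. The approaches of Comte (2001) and Bigot et al. (2009) assume a Gaussian series.

We take a shorter route. Let $G$ be standard normal. If the cumulants of $Z$ up to order $2N$ are sufficiently close to those of $G$, then
$$|EP(Z)-EP(G)|\le\eta\,EP(G)\qquad\text{for all polynomials }P\ge0\text{ with }\deg P\le 2N, \tag{1.1}$$
with a small $\eta$. The proof takes a few lines, because a nonnegative polynomial is a sum of squares and differentiation has norm $\sqrt N$ on polynomials of degree at most $N$ in Gaussian $L_2$. With $P(y)=y^{2n}$, (1.1) yields the rates for $m\ge1/2$. With the classical polynomial majorants of an indicator, it yields the risk comparison and the remaining case $m<1/2$. The cumulant estimate becomes shorter too: one spanning tree argument treats Gaussian and non-Gaussian terms alike and also bounds the variance.

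Several ingredients are borrowed. Summation along a tree underlies the remainder estimates of Rudzkis (1978) and Neumann (1996), and the addition of independent Gaussian noise in Section 4 is Neumann's device. Passing from cumulants to moments and then to deviation bounds goes back at least to Bentkus and Rudzkis (1980); see also Eichelsbacher and Knichel (2019). The majorants are those of Chebyshev, Markov and Stieltjes (Szegő, 1975, Section 3.41). Deriving rates from moment and deviation bounds follows Donoho et al. (1996) and Delyon and Juditsky (1996). We do not know of an earlier use of (1.1) in place of the large deviation lemma.

Section 2 fixes the notation. Section 3 bounds bias and cumulants, Section 4 contains the Gaussian comparison, and Section 5 states the two theorems. Some remarks follow in Section 6, and all proofs are collected in Section 7. Beyond basic analysis, they use only the product formula for cumulants, elementary properties of Hermite polynomials and Sturm's comparison theorem.

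## 2. Basic notions

Let $X_1,\dots,X_T$ be observations of a real, weakly stationary process with $EX_t=0$, autocovariances $c_u$ and spectral density $f(\omega)=(2\pi)^{-1}\sum_u c_ue^{iu\omega}$ on $\Pi=[-\pi,\pi]$. With $h_t=h(t/T)$ and $S_T=\sum_{t=1}^Th_t^2$, the tapered periodogram is
$$I_T(\omega)=\frac1{2\pi S_T}\sum_{s,t=1}^Th_sh_tX_sX_t\cos(\omega(s-t)).$$
The taper satisfies

**(A1)** $h$ has bounded variation on $[0,1]$ and $\int_0^1h^2>0$.

Thus $S_T\asymp T$. Let $\phi,\psi$ be a real, compactly supported orthonormal scaling function and wavelet, and fix $l\ge0$. Put
$$\psi_{j,k}(\omega)=(2\pi)^{-1/2}2^{j/2}\sum_{n\in\mathbb Z}\psi\big(2^j(\omega/(2\pi)+n)-k\big),\qquad j\ge l,\quad 1\le k\le2^j,$$
and define $\phi_{l,k}$ likewise. These functions form an orthonormal basis of $L_2(\Pi)$ (Daubechies, 1992, Section 9.3). The true and the empirical coefficients are
$$\alpha_{j,k}=\int_\Pi f\psi_{j,k},\qquad\tilde\alpha_{j,k}=\int_\Pi I_T\psi_{j,k},$$
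and $\alpha_k,\tilde\alpha_k$ are their analogues for $\phi_{l,k}$.

Throughout, $T$ is sufficiently large and $C$ is a generic constant. All bounds are uniform in $(j,k)$ and over all processes that satisfy the assumptions with given constants.

## 3. Bias and cumulants of the empirical coefficients

Dependence and tails are controlled by

**(A2)** for some $\gamma\ge0$ and all $n\ge2$,
$$\sup_{t_1}\sum_{t_2,\dots,t_n}|\operatorname{cum}(X_{t_1},\dots,X_{t_n})|\le C_1^n(n!)^{1+\gamma}.$$

**Lemma 3.1.** *Let $(a_{st})$ be a symmetric $T\times T$ matrix, $\mu=\max_{s,t}|a_{st}|$ and $\nu=\max_s\sum_t|a_{st}|$. Under (A2), for $n\ge2$,*
$$\Big|\operatorname{cum}_n\Big(\sum_{s,t}a_{st}X_sX_t\Big)\Big|\le(2C_1)^{2n}((2n)!)^{1+\gamma}\,T\mu\nu^{n-1}.$$

To apply this to the coefficients we need

**(A3)** $TV(f)\le C_2$ and $\|f\|_\infty\le C_3$;

**(A4)** $\phi$ and $\psi$ are continuously differentiable, and $\int\psi=0$.

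Neumann's (A4) asks for more than $m$ derivatives and vanishing moments. The additional regularity serves only to identify the class $\mathcal F$ of Section 5 with a Besov ball.

**Proposition 3.1.** *Under (A1)–(A4),*

(i) $|E\tilde\alpha_{j,k}-\alpha_{j,k}|\le C2^{j/2}/T$,

(ii) $|\operatorname{cum}_n(\tilde\alpha_{j,k})|\le C^n(n!)^{2+2\gamma}\,T^{-1}(2^{j/2}/T)^{n-2}$ *for $n\ge2$.*

*The same bounds, with $j=l$, hold for $\tilde\alpha_k$.*

## 4. Gaussian comparison for the empirical coefficients

The next two lemmas concern an arbitrary random variable. We write $\varphi$ for the density of $G$ and $\bar\Phi(x)=\mathbb P(G\ge x)$.

**Lemma 4.1.** *Let $Z$ have variance $1$, a finite moment of order $2N$, and cumulants $\kappa_n$. Put $R=2\sqrt N$ and*
$$D=|\kappa_1|R+\sum_{n=3}^{2N}\frac{|\kappa_n|R^n}{n!}.$$
*Then (1.1) holds with $\eta=e^D-1$.*

**Lemma 4.2.** *Let $Z$ satisfy (1.1) with $N\ge18$, and put $d=4\pi/\sqrt N$. For $|x|\le\sqrt N$,*
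$$\bar\Phi(x+d)-2\eta\bar\Phi(x-d)\le\mathbb P(Z>x)\le\mathbb P(Z\ge x)\le(1+\eta)\bar\Phi(x-d).$$

Now fix $C_*,C_0>0$ and $0<\epsilon\le1/3$, write $\sigma_{j,k}^2=\operatorname{var}(\tilde\alpha_{j,k})$, and define
$$\mathcal J=\{(j,k):2^j\le C_*T^{1-\epsilon}\},\qquad\mathcal J^0=\{(j,k)\in\mathcal J:\sigma_{j,k}\ge C_0T^{-1/2}\},$$
$$\sigma_T=\max\Big\{\max_{\mathcal J}\sigma_{j,k},\ C_0T^{-1/2}\Big\}.$$
Proposition 3.1(ii) with $n=2$ provides a constant $B$ such that
$$C_0T^{-1/2}\le\sigma_T\le BT^{-1/2}. \tag{4.1}$$
For $(j,k)\in\mathcal J$ and $\max\{\sigma_{j,k},C_0T^{-1/2}\}\le\tau\le\sigma_T$, let $\theta\sim N(0,\tau^2-\sigma_{j,k}^2)$ be independent of the data, and set
$$Z=(\tilde\alpha_{j,k}-\alpha_{j,k}+\theta)/\tau. \tag{4.2}$$
Finally, let $\Delta=T^{\epsilon/2}/\log T$ and $N=\lceil\Delta^{2/(3+4\gamma)}\rceil$.

**Proposition 4.1.** *Under (A1)–(A4), the variables (4.2) have the following properties.*

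(i) *Both $Z$ and $-Z$ satisfy (1.1) with $\eta=O(1/\log T)$.*

(ii) *If $x_T=o(\sqrt N)$, then $\mathbb P(\pm Z\ge x)/\bar\Phi(x)\to1$ uniformly in $x\le x_T$. The same holds for $\mathbb P(\pm Z>x)$.*

For $\tau=\sigma_{j,k}$ and $\tau=\sigma_T$, part (ii) is Neumann's Theorem 4.1 and Theorem 4.2 respectively, with the same range of $x$.

## 5. Risk of the wavelet estimators

### 5.1. Monotone rules

The Gaussian counterparts of $\tilde\alpha_{j,k}$ are $\xi_{j,k}=\alpha_{j,k}+\sigma_{j,k}G$ and $\bar\xi_{j,k}=\alpha_{j,k}+\sigma_TG$.

**Theorem 5.1.** *Suppose that (A1)–(A4) hold. Let the $\delta_{j,k}$ be nondecreasing functions, possibly depending on $T$, with $|\delta_{j,k}(y)|\le|y|$. For all $0<p'<\infty$ and $K<\infty$,*
$$\text{(i)}\quad\sum_{\mathcal J^0}E|\delta_{j,k}(\tilde\alpha_{j,k})-\alpha_{j,k}|^{p'}=(1+o(1))\sum_{\mathcal J^0}E|\delta_{j,k}(\xi_{j,k})-\alpha_{j,k}|^{p'}+O(T^{-K}),$$
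$$\text{(ii)}\quad\sum_{\mathcal J}E|\delta_{j,k}(\tilde\alpha_{j,k})-\alpha_{j,k}|^{p'}\le(2+o(1))\sum_{\mathcal J}E|\delta_{j,k}(\bar\xi_{j,k})-\alpha_{j,k}|^{p'}+O(T^{-K}).$$

The original statement is the case $K=p'/2$.

### 5.2. Thresholding over Besov balls

Let $\delta(y,\lambda)$ be either the hard rule $y\mathbf 1\{|y|\ge\lambda\}$ or the soft rule $\operatorname{sgn}(y)(|y|-\lambda)_+$. For nonrandom thresholds $\lambda_{j,k}\ge0$ put
$$\hat f=\sum_k\tilde\alpha_k\phi_{l,k}+\sum_{\mathcal J}\delta(\tilde\alpha_{j,k},\lambda_{j,k})\psi_{j,k}.$$
For $m>0$ and $0<p,q\le\infty$, let $\mathcal F$ be the set of $f$ for which the sequence
$$2^{j(m+1/2-1/p)}\,\|(\alpha_{j,k})_k\|_{\ell_p},\qquad j\ge l,$$
has $\ell_q$-norm at most $C_4$. If both $m>1$ and $p<1$, we require
$$(1-\epsilon)(m+1/2-1/p)\ge m/(2m+1). \tag{5.1}$$
Neumann leaves the range of $(m,p)$ implicit. His bound (9.20) on the omitted levels uses (5.1), with $\min\{p,2\}$ in place of $p$, for all $m$ and $p$. Hence none of the cases he proves is lost.

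His condition on logarithmic thresholds is

**(A5)** $\displaystyle\sum_{\mathcal J}\Big(1+\frac{\lambda_{j,k}}{\sigma_T}\Big)\varphi\Big(\frac{\lambda_{j,k}}{\sigma_T}\Big)=O(T^{1/(2m+1)})$ and $\displaystyle\max_{\mathcal J}\lambda_{j,k}=O\big(\sqrt{\log T/T}\big)$.

It holds, for instance, for $\lambda_{j,k}=\sigma_T\sqrt{2\log\#\mathcal J}$.

**Theorem 5.2.** *Suppose that (A1)–(A4) hold, together with (5.1) if $m>1$ and $p<1$.*

(i) *There are thresholds $\lambda_{j,k}=\lambda_j$, depending only on $j$, $T$, $m$ and the constant $B$ in (4.1), for which*
$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2_{L_2(\Pi)}=O(T^{-2m/(2m+1)}).$$
*In particular, optimal level-wise thresholds achieve this bound.*

(ii) *For all thresholds that satisfy (A5),*
$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2_{L_2(\Pi)}=O\big((\log T/T)^{2m/(2m+1)}\big).$$

## 6. Concluding remarks

1) Theorem 5.2 is proved without Theorem 5.1. Except for part (ii) with $m<1/2$, it does not need Lemma 4.2 either, and uses (1.1) only for even powers.

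2) The lemma of Rudzkis, Saulis and Statulevičius also supplies Cramér correction terms. Lemmas 4.1 and 4.2 do not, and the risk bounds have no need of them.

3) The asymptotic variance formula for $\tilde\alpha_{j,k}$ plays no role here. It remains relevant for the data-driven thresholds in Section 6 of Neumann (1996), which we do not revisit.

## 7. Proofs

**Proof of Lemma 3.1.** To a partition $\mathcal P$ of $\{1,\dots,2n\}$ attach a multigraph. Its vertices are the blocks, and its $i$th edge joins the blocks containing $2i-1$ and $2i$, for $i=1,\dots,n$. By the product formula of Leonov and Shiryaev (1959) (see also Brillinger, 1975, Theorem 2.3.2), the cumulant in question equals
$$\sum_{\mathcal P\text{ connected}}\ \sum_{t_1,\dots,t_{2n}=1}^T\ \prod_{i=1}^na_{t_{2i-1}t_{2i}}\prod_{V\in\mathcal P}\operatorname{cum}(X_{t_v};v\in V).$$
Since $EX_t=0$, only partitions without singletons contribute. Such a partition has $b\le n$ blocks. Choose a rooted spanning tree, and bound by $\mu$ the factors $a_{st}$ on the $n-b+1\ge1$ edges outside it.

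Now remove the non-root leaves one at a time. For a leaf $V$, sum first over all its indices except the one on its tree edge. By (A2) this costs at most $K_V=C_1^{|V|}(|V|!)^{1+\gamma}$. Summing over the last index costs at most $\nu$. At the end the root $V$ costs at most $TK_V$. As $\mu\le\nu$, the contribution of $\mathcal P$ is bounded in absolute value by
$$T\mu^{n-b+1}\nu^{b-1}\prod_VK_V\le T\mu\nu^{n-1}C_1^{2n}((2n)!)^\gamma\prod_V|V|!.$$
The sum $\sum_{\mathcal P}\prod_V|V|!$ counts partitions with a linear order on each block. Each of these arises by cutting a permutation of $1,\dots,2n$ into segments, so the sum is at most $2^{2n}(2n)!$. ∎

**Proof of Proposition 3.1.** Let $g$ be $\psi_{j,k}$ or $\phi_{l,k}$, and put $g_u=\int_\Pi g(\omega)\cos(u\omega)\,d\omega$. We have $\|g\|_1\le C2^{-j/2}$, $\|g\|_2=1$ and $\|g'\|_2\le C2^j$. Parseval's identity gives $\sum_u(1+4^{-j}u^2)g_u^2\le C$, while $\sum_u(1+4^{-j}u^2)^{-1}\le C2^j$. Using the Cauchy–Schwarz inequality for the second bound, we get
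$$\max_u|g_u|\le C2^{-j/2},\qquad\sum_u|g_u|\le C2^{j/2}. \tag{7.1}$$
The empirical coefficient is the quadratic form with $a_{st}=h_sh_tg_{s-t}/(2\pi S_T)$. Therefore $\mu\le C2^{-j/2}/T$ and $\nu\le C2^{j/2}/T$. Lemma 3.1 and $(2n)!\le4^n(n!)^2$ give (ii).

For (i), set $h_t=0$ outside $\{1,\dots,T\}$. Since $\int fg=(2\pi)^{-1}\sum_uc_ug_u$, the bias equals
$$\frac1{2\pi S_T}\sum_uc_ug_u\sum_th_t(h_{t+u}-h_t).$$
The inner sum is at most $\|h\|_\infty|u|\sum_t|h_{t+1}-h_t|\le C|u|$ in absolute value. Integration by parts gives $|uc_u|\le TV(f)$. Now (i) follows from (7.1). ∎

**Proof of Lemma 4.1.** Define $\beta_i$ by
$$\sum_{i\ge0}\beta_iz^i=\exp\Big(\kappa_1z+\sum_{n=3}^{2N}\frac{\kappa_nz^n}{n!}\Big).$$
Then $\beta_0=1$ and $\sum_i|\beta_i|R^i\le e^D$. By the definition of cumulants, the formal series $\sum_nEZ^nz^n/n!$ and $e^{z^2/2}\sum_i\beta_iz^i$ agree up to degree $2N$. Comparing coefficients gives the Gram–Charlier identity
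$$EP(Z)=\sum_i\beta_i\,EP^{(i)}(G) \tag{7.2}$$
for monomials, and hence for all polynomials, of degree at most $2N$.

Put $\|Q\|^2=EQ(G)^2$. The monic Hermite polynomials $H_n$ are orthogonal for this norm, with $\|H_n\|^2=n!$ and $H_n'=nH_{n-1}$. Hence $\|Q'\|\le\sqrt N\|Q\|$ whenever $\deg Q\le N$. For $P=Q^2$, Leibniz's rule and the Cauchy–Schwarz inequality yield
$$|EP^{(i)}(G)|\le\sum_{n=0}^i\binom in\|Q^{(n)}\|\,\|Q^{(i-n)}\|\le R^i\,EP(G).$$
Inserting this in (7.2) proves (1.1) for squares. Every nonnegative polynomial of degree at most $2N$ is a sum of two squares of real polynomials of degree at most $N$. ∎

**Proof of Lemma 4.2.** Let $y_1<\dots<y_N$ be the zeros of $H_N$, which are symmetric about $0$. For $2\le i\le N$, let $U_i$ be the polynomial of degree at most $2N-2$ determined by
$$U_i(y_n)=\mathbf 1\{n\ge i\}\ \text{ for all }n,\qquad U_i'(y_n)=0\ \text{ for }n\ne i.$$
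By Rolle's theorem, $U_i'$ also vanishes in each of the $N-2$ gaps other than $(y_{i-1},y_i)$. We have thus found all $2N-3$ zeros of $U_i'$, and they are simple, so maxima and minima alternate. Since $U_i$ increases on $[y_{i-1},y_i]$, its local minima are exactly the $y_n$ with $n\ne i$. Consequently $U_i\ge\mathbf 1_{[y_i,\infty)}$.

For $1\le i\le N-1$, put $L_i(y)=1-U_{N+1-i}(-y)$. Then $L_i\le\mathbf 1_{(y_i,\infty)}$ and $L_i(y_n)=\mathbf 1\{n>i\}$. The difference $U_{i+1}-L_i$ vanishes at every $y_n$, so it is $H_N$ times a polynomial of degree less than $N$. By orthogonality,
$$EU_{i+1}(G)=EL_i(G). \tag{7.3}$$

The function $u=e^{-y^2/4}H_N$ solves $u''+(N+\tfrac12-\tfrac14y^2)u=0$. On $[x-d,x+d]\subset[-\sqrt{3N},\sqrt{3N}]$ the coefficient exceeds $N/4$. By Sturm's comparison with $\sin(\tfrac12\sqrt N(y-y_0))$, every open subinterval of length $d/2$ contains a zero of $H_N$. Hence there is an $i$ with
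$$x-d<y_{i-1}<y_i\le x<y_{i+1}<y_{i+2}<x+d.$$
Take $U=U_i$ and $L=L_{i+1}$, so that $L\le\mathbf 1_{(x,\infty)}\le\mathbf 1_{[x,\infty)}\le U$. By (7.3),
$$EU(G)=EL_{i-1}(G)\le\bar\Phi(x-d),\qquad EL(G)=EU_{i+2}(G)\ge\bar\Phi(x+d).$$
Applying (1.1) to the nonnegative polynomials $U$ and $U-L$ gives
$$\mathbb P(Z\ge x)\le(1+\eta)EU(G),$$
$$\mathbb P(Z>x)\ge EU(Z)-E(U-L)(Z)\ge(1+\eta)EL(G)-2\eta EU(G).\qquad∎$$

**Proof of Proposition 4.1.** Put $b=T^{-\epsilon/2}$. The variable $\theta$ affects only the second cumulant. Thus $\pm Z$ has variance $1$ and, by Proposition 3.1,
$$|\kappa_1|\le Cb,\qquad|\kappa_n|\le C^n(n!)^{2+2\gamma}b^{n-2}\quad(n\ge3).$$
Since $n!\le6(2N)^{n-3}$ for $3\le n\le2N$,
$$D\le CbR+CbR^3\sum_{i\ge0}\big(CbR(2N)^{1+2\gamma}\big)^i.$$
Both $R^3$ and $R(2N)^{1+2\gamma}$ are $O(\Delta)$, and $b\Delta=1/\log T$. So $D=O(1/\log T)$, and Lemma 4.1 gives (i).

For (ii) we may assume $x_T\to\infty$. The inequality $\varphi(x)/\bar\Phi(x)\le1+|x|$ shows that $\bar\Phi(x\pm d)/\bar\Phi(x)\to1$ uniformly in $|x|\le x_T$. Lemma 4.2 therefore settles this range. For $x<-x_T$, numerator and denominator both tend to $1$ by monotonicity. ∎

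In the remaining proofs we use that $\theta$ is symmetric and independent of the data. For every half-line $V$, this implies
$$\mathbb P(\tilde\alpha_{j,k}\in V)\le2\,\mathbb P(\tilde\alpha_{j,k}+\theta\in V). \tag{7.4}$$

**Proof of Theorem 5.1.** Apply Proposition 4.1(ii) with $x_T=\log T$, and use monotonicity beyond $x_T$. As $\bar\Phi(\log T)$ is smaller than any power of $1/T$, we have for every $K$, uniformly over all half-lines $V$,
$$\mathbb P(Z\in V)=(1+o(1))\,\mathbb P(G\in V)+O(T^{-K}). \tag{7.5}$$
Write $a=\alpha_{j,k}$ and $\Lambda(y)=|\delta_{j,k}(y)-a|^{p'}$. Since $\delta_{j,k}$ is monotone, each set $\{\Lambda>u\}$ is a disjoint union of at most two half-lines, or is all of $\mathbb R$. We integrate (7.5) over $u$, using $E\Lambda=\int_0^\infty\mathbb P(\Lambda>u)\,du$.

Only a bounded range of $u$ matters. Indeed, $|a|\le\|f\|_2\le C_5$ and $\Lambda(y)\le(|y-a|+2C_5)^{p'}$. Put $u_0=(1+2C_5)^{p'}$ and fix an integer $n\ge\max\{p',K\}$. Then $\Lambda(y)>u_0$ forces $|y-a|>1$, and hence $\Lambda(y)\le u_0|y-a|^{2n}$. By Proposition 4.1(i) and (4.1), the range $u>u_0$ contributes $O(\tau^{2n})=O(T^{-K})$ to both $E\Lambda(a+\tau Z)$ and $E\Lambda(a+\tau G)$. Therefore
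$$E\Lambda(a+\tau Z)=(1+o(1))\,E\Lambda(a+\tau G)+O(T^{-K}).$$
For (i), take $\tau=\sigma_{j,k}$, so that $a+\tau Z=\tilde\alpha_{j,k}$. For (ii), take $\tau=\sigma_T$ and note that (7.4) gives $E\Lambda(\tilde\alpha_{j,k})\le2E\Lambda(a+\sigma_TZ)$. Summing over the $O(T)$ indices finishes the proof, because $K$ is arbitrary. ∎

**Proof of Theorem 5.2.** Put $W=(\tilde\alpha_{j,k}-\alpha_{j,k})/\sigma_T$ and $\rho_v(x)=(1+x)^ve^{-x^2/2}$ for $v=1,2$.

*(A) Truncated second moments.* We claim that
$$EW^2\mathbf 1\{|W|\ge x\}\le C\rho_v(x),\qquad0\le x\le\log T. \tag{7.6}$$
Take $\tau=\sigma_T$ in (4.2). Jensen's inequality, Proposition 4.1(i) and Stirling's formula give, for $1\le n\le N$,
$$EW^{2n}\le EZ^{2n}\le2EG^{2n}\le C(2n/e)^n.$$
The case $n=1$ covers $x\le2$. For $2\le x\le\sqrt N$, choose $n=\lfloor x^2/2\rfloor$. The left side of (7.6) is then at most
$$x^{2-2n}EW^{2n}\le Cx^2e^{-n}\le C\rho_2(x).$$
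This proves the claim for $v=2$, even for $x\le\sqrt N$.

The case $v=1$ is needed only in part (ii) with $m<1/2$. By (7.4), Proposition 4.1(ii) and the bound just proved, the left side of (7.6) is at most
$$4x^2\,\mathbb P(|W|\ge x)+C\rho_2(2x)\le Cx^2\bar\Phi(x)+C\rho_2(2x)\le C\rho_1(x).$$

*(B) Risk of one coefficient.* From (7.6) we deduce that, for $0\le\lambda\le\sigma_T\log T$,
$$E\big(\delta(\tilde\alpha_{j,k},\lambda)-\alpha_{j,k}\big)^2\le C\sigma_T^2\rho_v(\lambda/\sigma_T)+C\min\{\alpha_{j,k}^2,\lambda^2\}. \tag{7.7}$$
Rescale so that $\sigma_T=1$, and let $a=|\alpha_{j,k}|$.

If $a\ge\lambda/2$, use that the error is at most $|W|+\lambda$. The risk is then at most $4+2\lambda^2\le C(\rho_v(\lambda)+\lambda^2)$, which gives (7.7).

If $a<\lambda/2$, the error equals $a$ unless $|\tilde\alpha_{j,k}|\ge\lambda$. In that event $|W|\ge\lambda-a\ge a$, and the error is at most $|\tilde\alpha_{j,k}|+a\le3|W|$. So the risk is at most $a^2+C\rho_v(\lambda-a)$. When $a\lambda\le1$, we have $\rho_v(\lambda-a)\le e\rho_v(\lambda)$. When $a\lambda>1$,
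$$\rho_v(\lambda-a)\le(1+\lambda)^2e^{-\lambda^2/8}\le C\lambda^{-2}\le Ca^2.$$
This proves (7.7).

*(C) Size of the coefficients.* Set $(M,r)=(1,1)$ if $m\le1$, and $(M,r)=(m,\min\{p,1\})$ if $m>1$. With $\bar s=M+1/2-1/r$, we have
$$\|(\alpha_{j,k})_k\|_{\ell_r}\le C2^{-j\bar s},\qquad(1-\epsilon)\bar s\ge\frac M{2M+1}. \tag{7.8}$$
For $m>1$, the first inequality follows from the definition of $\mathcal F$ and Hölder's inequality. For $m\le1$ it follows from (A3). Indeed, since $\int\psi_{j,k}=0$, the coefficient $|\alpha_{j,k}|$ is at most $C2^{-j/2}$ times the variation of $f$ on an arc supporting $\psi_{j,k}$, and these arcs have bounded overlap at each level. The second inequality is (5.1) if $r<1$. If $r=1$, it holds because $\frac23(M-\frac12)\ge M/(2M+1)$ for $M\ge1$.

By (7.8) and $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_r}$,
$$\sum_{(j,k)\notin\mathcal J}\alpha_{j,k}^2\le CT^{-2(1-\epsilon)\bar s}\le CT^{-2M/(2M+1)}.$$
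By Proposition 3.1, the coefficients $\tilde\alpha_k$ contribute $O(1/T)$ to the risk. Since $M\ge m$, Parseval's identity leaves only the sum of (7.7) over $\mathcal J$ to be bounded. For this we use
$$\sum_k\min\{\alpha_{j,k}^2,\lambda^2\}\le\min\{2^j\lambda^2,\ C\lambda^{2-r}2^{-jr\bar s}\}. \tag{7.9}$$
For small $w>0$, let $j_w$ be the least integer with $2^{j_w}\ge w^{-2/(2M+1)}$. As $2r\bar s=r(2M+1)-2$,
$$2^{j_w}w^2\asymp w^{2-r}2^{-j_wr\bar s}\asymp w^{4M/(2M+1)}. \tag{7.10}$$

*(D) Proof of (i).* Take $w=T^{-1/2}$, $v=2$ and
$$\lambda_j=2Bw\sqrt{(j-j_w)_+}.$$
These thresholds are $O(\sigma_T\sqrt{\log T})$ on $\mathcal J$, so (7.7) applies. From $\rho_2(x)\le Ce^{-x^2/4}$ and (4.1) we get $\rho_2(\lambda_j/\sigma_T)\le Ce^{-(j-j_w)_+}$. By (7.9) and (7.10), the sum of (7.7) is at most
$$Cw^2\sum_{j\ge l}2^je^{-(j-j_w)_+}+Cw^{2-r}\sum_{j>j_w}(j-j_w)2^{-jr\bar s}\le CT^{-2M/(2M+1)}.$$

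*(E) Proof of (ii).* Take $w=\sqrt{\log T/T}$, so that $\lambda_{j,k}\le Cw$ by (A5). Use the first bound in (7.9) for $j\le j_w$ and the second for $j>j_w$. By (7.10), the minima in (7.7) sum to $O((\log T/T)^{2M/(2M+1)})$. Moreover, $\lambda_{j,k}/\sigma_T=O(\sqrt{\log T})$, so (A5) gives
$$\sigma_T^2\sum_{\mathcal J}\rho_v(\lambda_{j,k}/\sigma_T)\le C(\log T)^{(v-1)/2}\,T^{-2m/(2m+1)}.$$
For $m\ge1/2$, the choice $v=2$ suffices, because then $1/2\le2m/(2m+1)$. For $m<1/2$, take $v=1$. ∎

## References

1. Bentkus, R. and Rudzkis, R. (1976). Large deviations for the spectral estimate of a stationary Gaussian sequence. *Lithuanian Math. J.* **16**, 519–529.
2. Bentkus, R. and Rudzkis, R. (1980). On exponential estimates of the distribution of random variables. *Litovsk. Mat. Sb.* **20**, 15–30.
3. Bigot, J., Biscay Lirio, R., Loubes, J.-M. and Muñiz Alvarez, L. (2009). Adaptive estimation of spectral densities via wavelet thresholding and information projection. arXiv:0912.2026.
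4. Brillinger, D. R. (1975). *Time Series: Data Analysis and Theory.* Holt, Rinehart and Winston, New York.
5. Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli* **7**, 267–298.
6. Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.
7. Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.
8. Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.
9. Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879–921.
10. Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24**, 508–539.
11. Döring, H., Jansen, S. and Schubert, K. (2022). The method of cumulants for the normal approximation. *Probab. Surveys* **19**, 185–270. Section numbers refer to arXiv:2102.01459.
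12. Eichelsbacher, P. and Knichel, L. (2019). Moment estimates of Rosenthal type via cumulants. arXiv:1901.04865.
13. Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* **4**, 319–329.
14. Neumann, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.* **17**, 601–633. Statement and equation numbers refer to the manuscript version.
15. Neumann, M. H. and von Sachs, R. (1995). Wavelet thresholding: beyond the Gaussian i.i.d. situation. In *Wavelets and Statistics*, Springer, New York.
16. Rudzkis, R. (1978). Large deviations for estimates of spectrum of stationary series. *Lithuanian Math. J.* **18**, 214–226.
17. Rudzkis, R., Saulis, L. and Statulevičius, V. (1978). A general lemma on probabilities of large deviations. *Lithuanian Math. J.* **18**, 226–238.
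18. Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.
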